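# Multistage $\ell_p$ Minimization in $\tilde O(\sqrt{\text{width}})$ Tree-Sparse Factorizations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equality-constrained quadratic program on a scenario tree is solved by one recursive factorization. For nonquadratic costs, the known condition-free bounds on the number of factorizations grow like a power of the tree size. We make this growth polylogarithmic for equality-constrained programs with $m$ cost terms of the form $a|z|^q+bz$, where $a>0$, $2\le q\le p$, and $z$ is an affine function of one node's variables. Let $\tau$ be the largest node dimension plus the number of global constraints. In exact arithmetic, a deterministic algorithm reduces a given bound on the optimality gap by a factor $\epsilon$ with $O(p\,\tau^{1/2-1/p}\log^{10}m\,\log(1/\epsilon))$ factorizations. Consequently $\ell_p$ regression, for fixed $1<p<\infty$ and a given tree decomposition of width $\tau$, takes $\tilde O(\tau^{|1/2-1/p|})$ factorizations per digit. Two-sided inequalities in quadratic programs are treated up to a relative violation $\gamma$, at a cost proportional to $1/\gamma$.

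*Mathematics Subject Classification.* 90C15, 90C25, 65F50.

*Key words and phrases.* Multistage stochastic programs, tree-sparse KKT systems, iteration complexity, treewidth.

## 1. Introduction

Newton-type methods solve a multistage stochastic program through a sequence of quadratic programs on its scenario tree. Steinbach [18] showed how to factor the KKT matrix of each of them recursively, with an effort linear in the number of nodes. This leaves the length of the sequence. Subtrees interact only through a few state variables, so one may hope that the number of factorizations is governed by the local dimension rather than by the size of the tree. We prove this, up to logarithmic factors, for costs of power type.

General iteration bounds do not see this structure. Interior point methods take about $\sqrt m$ steps for $m$ scalar terms, and Lee and Sidford [12] replaced $m$ by the rank for linear programs. For $\ell_p$ regression with fixed $p>2$, the number of linear solves per digit was reduced to $\tilde O(m^{1/2-1/p})$ in [4] and to $\tilde O(m^{(p-2)/(3p-2)})$ in [1, 2]. Here $\tilde O$ hides powers of $\log m$. Jambulapati, Liu, and Sidford [11] obtained $\tilde O(n^{(p-2)/(3p-2)})$, where $n$ is the dimension of the feasible space; see [10, 15] for extensions. On a scenario tree both $m$ and $n$ are typically proportional to the number of nodes.

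Tree structure has been exploited in other ways. Dong, Lee, and Ye [9] solve linear programs of small treewidth in nearly linear time by making each of about $\sqrt m$ consecutive steps cheap. The parallel algorithms in [8] have polylogarithmic overhead, with an exponent that is exponential in the treedepth.

Our main result, Theorem 1, gives $\tilde O(p\,\tau^{1/2-1/p})$ factorizations per digit for equality-constrained programs of width $\tau$ with exponents in $[2,p]$. Probabilities and condition numbers do not enter, and the horizon and the branching enter only through $\log m$. To our knowledge no bound polynomial in the width and polylogarithmic in the size was known. For regression with fixed $p>2$, the bound improves that of [11] by a power of $n$ whenever $\tau=O(n^{2/3})$. For example, $\ell_4$ regression with planar sparsity takes $\tilde O(n^{1/8})$ iterations instead of $\tilde O(n^{1/5})$. Our iterations use the factors of a weighted least squares problem as well as its solution. The gain concerns the number of iterations, and we claim no improvement of the sequential time in [9].

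Several ingredients are known. The outer iteration is iterative refinement [1], or a box-constrained Newton method [7]. Doubling the weights of violated constraints goes back to Clarkson [6], and charging such increases to an energy goes back to Christiano et al. [5]. Determinants play the role they have in Lewis's theorem [13]. Repairing a small residual with a crude approximation resembles Sherman's use of congestion approximators [16], which are built from the bottom up in [14].

The new step is to localize the reweighting. In [5], a solution that overloads one constraint is discarded entirely. We discard it only on the subtrees where the overload occurs. Each subtree is affected in only logarithmically many rounds, so the damage to the average solution is small. As a result, approximation errors do not multiply from one level of the tree to the next.

Sect. 2 states the problem, the theorem, and the linear algebra. Sect. 3 reduces the theorem to a direction-finding problem, which is solved in Sect. 4. Sect. 5 treats regression, inequality constraints, and weights fixed in advance. Sect. 6 concludes.

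## 2. Problem class

### 2.1. Multistage convex programs

Let $V$ be a rooted tree of arbitrary shape, with parent map $\pi$ and node variables $x_j\in\mathbf R^{n_j}$. Transposition is denoted by $*$. We consider

$$\min_x\ \sum_{i=1}^m\varphi_i(z_i),\qquad z_i=c_i^*x_{j(i)}+e_i, \tag{1}$$

subject to the dynamic, local, and global equations of [18],

$$G_jx_{\pi(j)}+h_j=P_jx_j,\qquad F_j^xx_j+e_j^x=0\quad(j\in V),\qquad \sum_{j\in V}F_jx_j+e_V=0. \tag{2}$$

The parent term is absent at the root. The functions $\varphi_i:\mathbf R\to\mathbf R$ are convex and differentiable, probabilities are absorbed into the data, and $m\ge2$. The *width* $\tau$ is $\max_jn_j$ plus the number of global equations. Each node has $O(\tau)$ equations. No rank conditions are imposed.

A feasible point is assumed to be given. The feasible vectors $z$ then form an affine space $z^0+\mathcal L\subseteq\mathbf R^m$. Write $\varphi(z)=\sum_i\varphi_i(z_i)$, let $\varphi_{\inf}$ be its infimum on this space, and put

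$$\mathcal Z=\{z\in z^0+\mathcal L:\varphi(z)\le\varphi(z^0)\},\qquad B(z,h)=\varphi(z+h)-\varphi(z)-\nabla\varphi(z)^*h .$$

The class contains general sparse problems $\min_x\sum_i\varphi_i((Ax-b)_i)$. Given a tree decomposition of the graph of $A^*A$, let $x_j$ consist of the variables in bag $j$, and let the dynamic equations identify shared variables. Then $\tau$ is the largest bag size.

### 2.2. Regularity condition

Fix $p\in[2,\infty]$. Let $\psi(\lambda)=\lambda^2$ for $0\le\lambda\le1$ and $\psi(\lambda)=\lambda^p$ for $\lambda>1$. A function $f:\mathbf R\to[0,\infty]$ is *admissible* if it is even, convex, lower semicontinuous, finite near zero, zero exactly at zero, and satisfies

$$f(\lambda s)\le\psi(\lambda)f(s)\qquad(\lambda>0,\ s\ne0). \tag{3}$$

Its radii $r(t)=\max\{s:f(s)\le t\}$, $t>0$, are positive and finite. Our assumption involves a parameter $\kappa\ge1$.

**(A)** For each $z\in\mathcal Z$, admissible functions $f_1,\dots,f_m$ are available such that $\Phi(h)=\sum_if_i(h_i)$ satisfies

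$$\Phi(z'-z)\le B(z,z'-z)\quad(z'\in\mathcal Z),\qquad B(z,h/\kappa)\le\Phi(h)/\kappa\quad(h\in\mathbf R^m).$$

We use exact real arithmetic and count evaluations of $\varphi_i'$, $f_i$, and the radii as single operations. In the following two cases the models and radii are explicit.

**Lemma 1.** *(i) If $\varphi_i(s)=a_i|s|^{q_i}+b_is$ with $a_i>0$ and $2\le q_i\le p<\infty$, then (A) holds with $\kappa=6p$.*

*(ii) If $\varphi_i''>0$ and $|\varphi_i'''|\le\varphi_i''$ for all $i$, and $R>0$ is a known bound on the $\ell_\infty$ diameter of $\mathcal Z$, then (A) holds with $p=\infty$ and $\kappa=R+2$.*

*Proof.* It suffices to treat one coordinate, with current value $s$.

(i) Take $a_i=1$ and $q=q_i$, and set
$$f(h)=\max\{\tfrac q2|s|^{q-2}h^2,\ 2|h/2|^q\}.$$
This function is admissible. The first entry is at most $B(s,h)$ because $|s|^q$ is convex in $s^2$. For the second, combine Clarkson's inequality $|s+h|^q+|s|^q\ge2|s+h/2|^q+2|h/2|^q$ with $B(s,h/2)\ge0$.

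Taylor's formula and $|s|+|h|\le(1+1/q)\max\{|s|,q|h|\}$ give
$$B(s,h)\le\tfrac e2\max\{q^2|s|^{q-2}h^2,\ |qh|^q\}.$$
Since $3eq/2\le3^q$ for $q\ge2$, this implies $B(s,h/(6q))\le f(h)/(6q)$. Convexity in $h$ allows us to replace $6q$ by $6p$.

(ii) Let $f(h)=\varphi_i''(s)h^2/(R+2)$ for $|h|\le R$, and $f(h)=\infty$ otherwise. With $u=|h|$, integration gives
$$e^{-u}-1+u\le B(s,h)/\varphi_i''(s)\le e^u-1-u .$$
The left side is at least $u^2/(2+u)$, and the right side is at most $u^2$ for $u\le1$. Both inequalities in (A) follow. □

Case (i) includes strictly convex quadratic terms and higher absolute moments. Case (ii) includes exponential utility and logistic loss.

A *sweep*, defined in Sect. 2.3, is one tree-sparse factorization of a diagonally weighted least squares problem followed by one outward recursion.

**Theorem 1.** *Assume (A), and let $\nu\ge\varphi(z^0)-\varphi_{\inf}$ and $0<\epsilon\le1/2$ be given. A deterministic algorithm finds a feasible point of (1), (2) with $\varphi(z)-\varphi_{\inf}\le\epsilon\nu$ in*

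$$O\big(\kappa\,\tau^{1/2-1/p}\,\log^{10}m\,\log(1/\epsilon)\big)$$

*sweeps. The work is $O(m\tau^2\log m)$ per sweep, plus $O((|V|+m)\tau^3)$ once. All implied constants are absolute.*

### 2.3. Balanced trees and sweeps

We reorganize the cost terms in an auxiliary binary tree with root $0$ and leaves $1,\dots,m$. Let $I_j$ be the set of leaves at or below node $j$. For a vector $g\in\mathbf R^m$ define

$$\mathcal L_j=\{h|_{I_j}:h\in\mathcal L\},\qquad \mathcal N_j=\{h\in\mathcal L:\ g^*h=0,\ \operatorname{supp}h\subseteq I_j\},\qquad E_j=\mathcal L_j/\mathcal N_j .$$

Vectors on $I_j$ are extended by zero when necessary. The space $\mathcal N_j$ consists of changes that can be made inside the subtree without any effect outside. We call the class of a vector in $E_j$ its *state*.

For an inner node $j$ with children $k,k'$, let $X_j$ be the image of $\mathcal L_j$ in $E_k\times E_{k'}$, with coordinate projections $\hat G_k,\hat G_{k'}$. Since $\mathcal N_k\oplus\mathcal N_{k'}\subseteq\mathcal N_j$, there is an induced surjection $\hat P_j:X_j\to E_j$. For a leaf, $X_j=\mathcal L_j$ and $\hat P_j$ is the quotient map.

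The next lemma is a form of the standard balancing of tree decompositions, cf. [3].

**Lemma 2.** *The binary tree can be chosen independently of $g$, with height $T=O(\log m)$, so that $\dim E_j\le4\tau+1$ for all $j$, and $\dim E_j\le4\tau$ if $g=0$. The maps $\hat G_j,\hat P_j$ for $g=0$ can be computed in $O((|V|+m)\tau^3)$ arithmetic operations, and those for any further $g$ in $O(m\tau^2T)$.*

*Proof.* Expand $V$ into a tree of maximum degree three with $O(|V|+m)$ vertices. To do so, replace node $j$ by connected copies of $x_j$, one of which holds the equations of $j$, and give each cost term its own copy at a leaf. Call a connected set of vertices a *piece*.

A tree of maximum degree three with at least two marked leaves has an edge with at most two thirds of the marks on either side. Given a piece with at most three boundary edges, split it in this way with the cost terms as marks. If it has fewer than two terms, split it at any edge. If a resulting piece has four boundary edges, regard these as the marks and split it into two pieces with three boundary edges each. Continue down to single vertices. The distinct nonempty sets of cost terms in the pieces form a binary tree of height $O(\log m)$.

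The *boundary data* of a piece are the copies at the upper ends of its boundary edges, and its contributions to the global equations and to $g^*h$. If a homogeneous solution has zero boundary data, it may be set to zero outside the piece. Its state is therefore zero. Counting boundary data gives the dimension bounds.

For the computation, let $Z$ and $Z'$ be the spaces of boundary data compatible with the homogeneous equations inside and outside the piece. Let $Z_0$ and $Z_0'$ be the subspaces obtained by also requiring the cost arguments on the respective side to vanish. Gluing solutions shows that the state space is $Z\cap Z'$ modulo its intersection with $Z_0+Z_0'$. One inward and one outward pass over the pieces compute these spaces and the maps between them, by elimination on blocks of size $O(\tau)$.

For a further $g$, apply the same procedure to the representation already obtained for $g=0$. Its blocks have size $O(\min\{\tau,|I_j|\})$, and $\sum_j|I_j|\le m(T+1)$. □

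From now on, nodes are those of the binary tree. Let $Q(h)=\sum_iw_ih_i^2$ with $w_i>0$. Minimizing $Q$ over the vectors of $\mathcal L_v$ with a prescribed state $\xi_v$ is a tree-sparse quadratic program. The recursion of [18, Sect. 4.2] takes the form

$$H_j=\sum_{k\text{ child of }j}\hat G_k^*Y_k^{-1}\hat G_k,\qquad Y_j=\hat P_jH_j^{-1}\hat P_j^*,\qquad W_j=H_j^{-1}\hat P_j^*Y_j^{-1}, \tag{4}$$

with $H_i=w_i$ at a leaf. The blocks $H_j,Y_j$ are positive definite or void. By induction, the minimum is $\xi_v^*Y_v^{-1}\xi_v$, and the minimizer results from the outward recursion $\xi_k=\hat G_kW_j\xi_j$, with $h_i=W_i\xi_i$ at the leaves.

The minimizers form the $Q$-orthogonal complement of $\mathcal N_v$ in $\mathcal L_v$. Let $(b^\alpha)$ be a $Q$-orthonormal basis of this complement. The outward recursion

$$\Sigma_v=Y_v,\qquad \Sigma_k=\hat G_kW_j\Sigma_jW_j^*\hat G_k^* \tag{5}$$

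yields $W_i\Sigma_iW_i^*=\sum_\alpha(b_i^\alpha)^2$ at each leaf, because the outer products of the states of the $b^\alpha$ sum to $Y_v$.

A *sweep* consists of (4) and one of the two outward recursions, carried out on any family of disjoint subtrees. It costs $O(m\tau^2T)$ operations. Nodes at equal depth are processed independently.

## 3. Trust region approach

The following result is proved in Sect. 4.

**Theorem 2.** *Let $\Phi(h)=\sum_if_i(h_i)$ with admissible $f_i$, and let $g$ not be orthogonal to $\mathcal L$. Put $\omega=\max\{g^*h:h\in\mathcal L,\ \Phi(h)\le1\}$ and $C=102\,T^2$. In $O(T^6\tau^{1/2-1/p})$ sweeps one can find $y\in\mathcal L$ with*

$$g^*y=1,\qquad \Phi(\omega y/C)\le1 .$$

*Proof of Theorem 1.* We may assume $\nu>0$. Maintain a point $z\in\mathcal Z$ and a bound $\beta\ge\varphi(z)-\varphi_{\inf}$, initially $z^0$ and $\nu$. Let $g=-\nabla\varphi(z)$. If $g\perp\mathcal L$, then $z$ is optimal. Otherwise take $\Phi$ from (A), apply Theorem 2 to $\Phi/\beta$, and put $h=\beta y/(2C)$.

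We first show that $\omega\ge\varphi(z)-\varphi_{\inf}$. For feasible $z'$ with $\varphi(z')<\varphi(z)$, the direction $h'=z'-z$ satisfies
$$g^*h'\ge\varphi(z)-\varphi(z')+\Phi(h').$$
If $\Phi(h')\le\beta$, then $\omega\ge\varphi(z)-\varphi(z')$. Otherwise $\beta h'/\Phi(h')$ lies in the trust region and shows $\omega\ge\beta$. The claim follows.

If $\Phi(h)>\beta$, Theorem 2 forces $\omega<\beta/2$, and we halve $\beta$. If $\Phi(h)\le\beta$, we move to $z+\lambda h/\kappa$ with $\lambda=1/(4C)$. By (A) and (3), the objective decreases by at least

$$\frac{\lambda g^*h-\lambda^2\beta}{\kappa}=\frac{\beta}{16C^2\kappa}.$$

Thus each value of $\beta$ is used in $O(\kappa T^4)$ applications of Theorem 2. We stop after $\lceil\log_2(1/\epsilon)\rceil$ halvings. The variables $x$ are recovered from $z$ by one more elimination over the pieces of Lemma 2. □

## 4. Tree-sparse reweighting algorithm

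### 4.1. Certificates

Let $\delta(j)$ be the depth of node $j$, and put $\Phi_j(h)=\sum_{i\in I_j}f_i(h_i)$. The *scales* of $j$ are the numbers $2^s$ with integer $|s|\le\delta(j)$. For an inner node $v$ let $d_v=\max\{1,\dim E_v\}$, and define

$$\eta=\frac1{6T},\qquad \Lambda=16T^2,\qquad A_v=9T\sqrt{d_v},\qquad D_v=\sqrt\Lambda\,A_v^{1-2/p},\qquad K_v=2D_v .$$

For a leaf put $K_i=1$. Finally, let

$$K=\max_jK_j=O(T^2\tau^{1/2-1/p}),\qquad M=\lceil7T^2K\rceil+4T .$$

A *certificate* for node $j$ at scale $t$ consists of a positive definite diagonal quadratic form $q_{j,t}$ on $\mathbf R^{I_j}$ and a state-preserving linear map $R_{j,t}:\mathcal L_j\to\mathcal L_j$ such that

$$q_{j,t}(h)\le\Phi_j(h)+t\qquad(h\in\mathbf R^{I_j}), \tag{6}$$

$$q_{j,t}(h)\le t\ \Longrightarrow\ \Phi_j(R_{j,t}h/K_j)\le t\qquad(h\in\mathcal L_j). \tag{7}$$

Thus $q_{j,t}-t$ is a lower bound on the cost, and $R_{j,t}$ shows that the bound is accurate up to the dilation $K_j$. By linearity and (3), condition (7) implies

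$$\Phi_j(R_{j,t}h/K_j)\le t\,\psi\Big(\sqrt{q_{j,t}(h)/t}\Big)\qquad(h\in\mathcal L_j). \tag{8}$$

At a leaf $i$, take $R_{i,t}=I$ and $q_{i,t}(s)=ts^2/r^2$, where $r=r_i(t)$ is the radius of $f_i$. Condition (7) is immediate, as is (6) for $|s|\le r$. If $r<s'\le|s|$, then $t<f_i(s')\le(s'/s)^2f_i(s)$. Letting $s'\downarrow r$ proves (6) for $|s|>r$.

Now fix an inner node $v$ and a scale $t$ of $v$. Let $U$ be the set of proper descendants of $v$, and suppose that their certificates are known at all scales. We construct $q_{v,t}$ in Sect. 4.2 and $R_{v,t}$ in Sect. 4.3.

### 4.2. Reweighting

Each $u\in U$ carries a current scale $t_u$ and a diagonal form $Q_u$ on $\mathbf R^{I_u}$. Initially $t_u=2^{-\delta(u)}$ and $Q_u=q_{u,t_u}$. We perform $M$ rounds of the following steps.

1. Form $Q=\sum_{u\in U}Q_u$. With $(b^\alpha)$ as in Sect. 2.3, compute the scores $\sigma_u=\sum_\alpha Q_u(b^\alpha)$ by (4) and (5).
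2. Call $u\in U$ *overloaded* if $\sigma_u>A_v^2\,t_u/t$. Call it *touched* if it is overloaded or has an overloaded child.
3. Multiply $Q_u$ by $1+\eta$ for every touched $u$.
4. For every overloaded $u$, double $t_u$ and then add $q_{u,t_u}$ to $Q_u$.

A superscript $k$ denotes values at the start of round $k$. The result is

$$q_{v,t}=Q^{M+1}/\Lambda .$$

Throughout, the forms increase, $Q_u\ge q_{u,t_u}$, and $\sum_u\sigma_u=\dim E_v$. We must show that step 4 never asks for a scale that does not exist.

Let $S^k$ be the form on $E_v$ that gives the minimum of $Q^k$ for each state. Let $J^k$ be the sum of the $Q_u^k$ over the nodes touched in round $k$. Determinants refer to any fixed basis of $E_v$.

**Lemma 3.** *If round $k$ can be carried out, then*

$$\ln\det S^{k+1}-\ln\det S^k\ge\frac1{7T}\sum_{u\text{ touched}}\sigma_u^k. \tag{9}$$

*Moreover, if $h$ minimizes $Q^k$ among the vectors with state $\xi$, then*

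$$S^{k+1}(\xi)-S^k(\xi)\ge\frac1{7T}J^k(h). \tag{10}$$

*Proof.* Write $Q=Q^k$, $J=J^k$, and $\theta=\eta/(1+\eta)\ge1/(7T)$. Use the states of the $b^\alpha$ as a basis of $E_v$. Then $S^k=I$, and the matrix $\Gamma$ of $J$ on the span of the $b^\alpha$ satisfies $0\le\Gamma\le I$.

Let $h'\in\mathcal L_v$ have state $\xi$, and let $y=\sum_\alpha\zeta_\alpha b^\alpha$. The forms $Q-J$ and $J$ are positive semidefinite. Completing the square in each gives

$$
\begin{aligned}
Q^{k+1}(h')&\ge(Q-J)(h')+(1+\eta)J(h')\\
&\ge2Q(h',y)-(Q-J)(y)-\frac{J(y)}{1+\eta}
=2\xi^*\zeta-\zeta^*(I-\theta\Gamma)\zeta .
\end{aligned}
$$

The last equality uses the $Q$-orthogonality of $y$ to $\mathcal N_v$. Maximizing over $\zeta$ yields $S^{k+1}\ge(I-\theta\Gamma)^{-1}$. This matrix has log-determinant at least $\theta\operatorname{tr}\Gamma$ and dominates $I+\theta\Gamma$. □

**Lemma 4.** *All rounds can be carried out. Each node is overloaded at most $2T$ times and touched at most $6T$ times, and $q_{v,t}$ satisfies (6).*

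*Proof.* We show by induction that the excess $\Delta=\sum_{u\in U}(t_u-2^{-\delta(u)})$ is at most $t/2$ at the start of every round. Initially it is zero.

Doubling the scale of an overloaded node adds less than $t\sigma_u/A_v^2$ to $\Delta$. One round therefore adds at most $td_v/A_v^2\le t/2$, so $\Delta\le t$ afterwards. The new scales satisfy
$$t_u\le2^{-\delta(u)}+t\le2t\le2^{\delta(v)+1}\le2^{\delta(u)} .$$
Hence they exist. It follows that each node has been overloaded at most $2T$ times and touched at most $6T$ times.

Since $(1+\eta)^{6T}\le e$, condition (6) for $u$ gives
$$Q_u\le e\sum_{\text{scales }t'\le t_u}(\Phi_u+t')\le e\big((2T+1)\Phi_u+2t_u\big).$$
We have $\sum_{u\in U}\Phi_u\le T\Phi_v$. As the tree is binary, we also have $\sum_{u\in U}t_u\le T2^{-\delta(v)}+\Delta\le(T+1)t$. The form after the round thus satisfies

$$Q\le\Lambda(\Phi_v+t)\quad\text{on }\mathbf R^{I_v}. \tag{11}$$

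Fix a leaf $i\in I_v$, and put $t'=2^{-\delta(i)}$ and $r=r_i(t')$. Evaluate (11) at $r$ times the $i$-th unit vector. This bounds the $i$-th weight of $Q$ by $\Lambda(t'+t)/r^2$. The corresponding weight of $Q^1$ is at least $t'/r^2$. Consequently
$$Q\le16T^2\,4^T\,Q^1\le e^{5T}Q^1 .$$
So $\ln\det S$ has increased by at most $5Td_v$ since the first round. By (9), the scores of all overloaded nodes in all rounds so far sum to at most $35T^2d_v$. Therefore
$$\Delta\le35T^2d_v\,t/A_v^2<t/2,$$
which completes the induction. After the last round, (11) is (6). □

### 4.3. Averaging and repair

Lemma 4 does not provide a round that is free of overloads. On a large tree every round may have some. We therefore combine the rounds locally.

Call a round *regular* if neither child of $v$ is overloaded. By Lemma 4 at most $4T$ rounds are irregular, so the number $N$ of regular rounds is at least $7T^2K$.

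For a regular round $k$, let $\mathcal C^k$ be the set of touched nodes that have no touched proper ancestor in $U$. Their subtrees are disjoint. No node of $\mathcal C^k$ is overloaded, since its parent would then belong to $U$ and be touched. In particular, all nodes of $\mathcal C^k$ are inner nodes. Let $\mathcal O^k$ be the set of leaves of $I_v$ outside their subtrees. These leaves are not overloaded either.

For $h\in\mathcal L_v$, let $h^k$ minimize $Q^k$ among the vectors with the same state as $h$. Define $R_{v,t}h=y'+y''$ by

$$y'=\frac1N\sum_{k\text{ regular}}h^k|_{\mathcal O^k},\qquad y''=\frac1N\sum_{k\text{ regular}}\ \sum_{u\in\mathcal C^k}R_{u,t_u^k}\big(h^k|_{I_u}\big). \tag{12}$$

This map is linear and depends only on the state of $h$. Each replacement on a subtree $u$ changes $h^k$ by an element of $\mathcal N_u\subseteq\mathcal N_v$. Hence $R_{v,t}$ preserves states.

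**Lemma 5.** *The map $R_{v,t}$ satisfies (7).*

*Proof.* Let $q_{v,t}(h)\le t$. Monotonicity of the forms gives

$$Q^k(h^k)\le Q^{M+1}(h)\le\Lambda t . \tag{13}$$

Summing (10) over all rounds gives

$$\sum_{k=1}^MJ^k(h^k)\le7T\Lambda t . \tag{14}$$

(a) Suppose that $u$ is not overloaded in round $k$. On the span of the $b^\alpha$, the form $Q_u^k$ is positive semidefinite with trace $\sigma_u^k$. Hence
$$Q_u^k(h^k)\le\sigma_u^k\,Q^k(h^k)\le\Lambda A_v^2\,t_u^k .$$
Thus $a=(Q_u^k(h^k)/t_u^k)^{1/2}$ is at most $\sqrt\Lambda A_v$. For such $a$ we have $\psi(a/D_v)\le a^2/\Lambda$. Indeed, $D_v^2\ge\Lambda$ settles the case $a\le D_v$, which always applies if $p=\infty$. For finite $p$,
$$\Big(\frac a{D_v}\Big)^p=\frac{a^2}\Lambda\Big(\frac a{\sqrt\Lambda A_v}\Big)^{p-2}\le\frac{a^2}\Lambda .$$
Now apply (8) at node $u$ to $h^k|_{I_u}/D_v$, and use $q_{u,t_u^k}\le Q_u^k$. We obtain

$$\Phi_u(y^{k,u})\le\frac{Q_u^k(h^k)}\Lambda,\qquad\text{where}\quad y^{k,u}=\frac{R_{u,t_u^k}(h^k|_{I_u})}{K_uD_v}. \tag{15}$$

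(b) For a leaf $i\in\mathcal O^k$ we have $y^{k,i}=h_i^k/D_v$. Convexity, (15), and (13) give
$$\Phi_v(y'/D_v)\le\frac1N\sum_{k\text{ regular}}\frac{Q^k(h^k)}\Lambda\le t .$$

(c) The repaired part is
$$y''/D_v=\sum_{k\text{ regular}}\ \sum_{u\in\mathcal C^k}\frac{K_u}N\,y^{k,u},\qquad\frac{K_u}N\le\frac1{7T^2}.$$
A leaf lies in at most $T$ of the sets $I_u$, $u\in U$, and each $u$ is touched at most $6T$ times. So each coordinate occurs in at most $6T^2$ terms, whose coefficients sum to at most one. Apply convexity in each coordinate, using $f_i(0)=0$. With (15) and (14) this gives
$$\Phi_v(y''/D_v)\le\frac1{7T^2}\sum_{k=1}^M\frac{J^k(h^k)}\Lambda\le t .$$

Since $K_v=2D_v$, the vector $R_{v,t}h/K_v$ is the midpoint of $y'/D_v$ and $y''/D_v$. This proves (7). □

The dilations $K_u$ of the descendants enter only in part (c), where the number of rounds absorbs them. They have no effect on $K_v$.

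### 4.4. Summary and complexity

*Proof of Theorem 2.* Construct the certificates inward, one depth at a time. All nodes at one depth have the same scales and disjoint subtrees. For a fixed scale, one sweep therefore performs a round for all of them. There are at most $T$ depths of inner nodes, each with at most $2T$ scales. The total is $O(T^2M)=O(T^6\tau^{1/2-1/p})$ sweeps. Forming the weights and scores costs $O(mT)$ operations per round. We store the weights, scales, and sets $\mathcal C^k$, and never form the matrices $R_{v,t}$.

At the root, the only scale is $1$ and the state of $h$ is the number $g^*h$. Hence $d_0=1$ and $K_0\le72T^2$. Let $y$ be the value of $R_{0,1}$ on the state $1$, so that $g^*y=1$. If $h$ attains $\omega$, then $q_{0,1}(h)\le2$ by (6), and $R_{0,1}h=\omega y$. Applying (7) to $h/\sqrt2$ gives
$$\Phi\big(\omega y/(\sqrt2K_0)\big)\le1,\qquad\sqrt2K_0\le C .$$

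To compute $y$, evaluate (12) outward, one depth at a time. By linearity, all states passed to the same pair $(u,t)$ can be added before $R_{u,t}$ is applied. Each pair is then processed once, with at most $M$ least squares solves. This takes another $O(T^2M)$ sweeps. □

## 5. Applications

### 5.1. Regression

**Corollary 1.** *Consider $\min\{\|z\|_p:z\in z^0+\mathcal L\}$ for a system of width $\tau$, and let $0<\epsilon\le1/2$. For $1<p<\infty$, a $(1+\epsilon)$-approximate solution can be found in*

$$\tilde O\big(\max\{p,\tfrac p{p-1}\}\ \tau^{|1/2-1/p|}\log(1/\epsilon)\big)$$

*sweeps. For $p\in\{1,\infty\}$ the bound is $\tilde O(\epsilon^{-1}\sqrt\tau\log(1/\epsilon))$.*

*Proof.* (a) Let $2\le p<\infty$. As in [2], double the exponent repeatedly, starting from the value $p/2^s\in[2,4)$. For this first exponent $q$, the least squares solution minimizes $\|z\|_q^q$ within a factor $m$. A point that minimizes $\|z\|_q^q$ within a factor $2$ minimizes $\|z\|_{2q}^{2q}$ within a factor $4m$. At each exponent apply Theorem 1 and Lemma 1(i), with $\nu$ equal to the current objective value. The values of $\kappa$ sum to $O(p)$. This procedure even minimizes $\|z\|_p^p$ within a factor $1+\epsilon$.

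(b) Let $1<p<2$ and $q=p/(p-1)$. A least squares solve detects the case $z^0\in\mathcal L$. Otherwise it provides, after scaling, a feasible point of the dual problem
$$\min\{\|y\|_q^q:\ y\perp\mathcal L,\ y^*z^0=1\}.$$
Take the representation of Lemma 2 for $g=0$. Then $y\perp\mathcal L$ means that there are multipliers $\lambda_j$ with $\hat P_j^*\lambda_j=\sum_k\hat G_k^*\lambda_k$ on $X_j$ at inner nodes, and $\hat P_i^*\lambda_i=y_i$ on $X_i$ at leaves. Thus the dual is a problem of our class with width $O(\tau)$.

Let $\bar y$ be its solution. For the analysis, scale the problem so that $\|\bar y\|_q=1$. The optimality conditions and Hölder's inequality show that $\bar z=|\bar y|^{q-2}\bar y$ is primal optimal, with $\|\bar z\|_p=1$. By (a), compute a dual feasible $y$ with $\|y\|_q^q\le1+\rho$, where $\rho=\epsilon^2/(9m)$.

The Taylor remainders of $|s|^q$ from $\bar y_i$ to $y_i$ sum to at most $\rho$. On these intervals the second derivative is at most $2q^2$. Each remainder is therefore at least the squared change of the derivative divided by $4q^2$, and
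$$\big\||y|^{q-2}y-\bar z\big\|_2\le2\sqrt\rho .$$
So $|y|^{q-2}y/\|y\|_q^q$ is within Euclidean distance $3\sqrt\rho$ of $\bar z$. The same holds for its orthogonal projection $z$ onto $z^0+\mathcal L$. Hence $\|z\|_p\le1+3\sqrt{m\rho}=1+\epsilon$.

(c) For $p=\infty$ or $p=1$, use an exponent or conjugate exponent of order $\epsilon^{-1}\log m$ and compare norms. □

### 5.2. Bounds and ranges

After shifting and scaling, two-sided bound and range constraints read $|z_i|\le1$ for $i$ in a set $\mathcal R$. Consider the quadratic program with these constraints in which $\varphi_i$ is linear for $i\in\mathcal R$ and strictly convex quadratic otherwise. Let $\varphi_{\rm opt}$ be its optimal value.

**Corollary 2.** *Let $z^0$ satisfy the inequalities. Suppose that $\nu>0$ is known with $\varphi(z)\ge\varphi(z^0)-\nu$ for all $z\in z^0+\mathcal L$ satisfying $|z_i|\le2$ on $\mathcal R$. For $0<\epsilon,\gamma\le1/2$, one can find $z\in z^0+\mathcal L$ with*

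$$\varphi(z)\le\varphi_{\rm opt}+\epsilon\nu,\qquad|z_i|\le1+\gamma\quad(i\in\mathcal R)$$

*in $\tilde O(\gamma^{-1}\sqrt\tau\log^2(1/\epsilon))$ sweeps.*

*Proof.* Choose $p=O(\gamma^{-1}\log(m/\epsilon))$ with $p\ge2$ and $(1+\gamma)^p>4m/\epsilon$. Put
$$\tilde\varphi(z)=\varphi(z)+\frac{\epsilon\nu}{2m}\sum_{i\in\mathcal R}|z_i|^p .$$
The penalty is at most $\epsilon\nu/2$ where the inequalities hold. At a point of $z^0+\mathcal L$ with $\max_{\mathcal R}|z_i|=1+\gamma$ it exceeds $2\nu$, so that $\tilde\varphi(z)>\tilde\varphi(z^0)$. By convexity, the entire initial sublevel set of $\tilde\varphi$ satisfies the relaxed inequalities, and the initial gap is at most $2\nu$. Use Theorem 1 and Lemma 1(i) to reduce the gap to $\epsilon\nu/2$. The iterates remain in the sublevel set. □

### 5.3. Weights fixed in advance

A guiding principle of [18] is to specialize the linear algebra before the iteration begins. It is natural to ask what a single factorization can achieve for all right-hand sides at once. The answer is a tree-sparse version of Lewis's theorem [13], with the width in place of the dimension. It is an existence result.

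**Theorem 3.** *For every $p\in[1,\infty]$ there are positive weights $w$, depending only on $\mathcal L$ and $p$, such that the $w$-orthogonal projector $\Pi$ onto $\mathcal L$ satisfies*

$$\|\Pi\|_{p\to p}\le\big(4(T+1)\sqrt\tau\big)^{|1-2/p|}.$$

*Hence, for every $z^0$, the weighted least squares solution $(I-\Pi)z^0$ minimizes $\|z\|_p$ on $z^0+\mathcal L$ within a factor $1+\|\Pi\|_{p\to p}$.*

*Proof.* Take $g=0$. For a probability vector $\mu$ with all $\mu_i\ge1/(2m)$, put $w_i=\mu_i^{1-2/p}$ and use coordinates $u_i=\mu_i^{-1/p}z_i$. The $\ell_p$ norm becomes the norm of $L_p(\mu)$, and the $w$-norm becomes that of $L_2(\mu)$.

Let $\mathcal D_j$ be the orthogonal complement in $\mathcal N_j$ of the spaces $\mathcal N_k$ of the children of $j$. Then $\mathcal L$ is the orthogonal sum of the $\mathcal D_j$, and $\dim\mathcal D_j\le\dim X_j\le8\tau$. Let $k_j(i)$ be the sum of the squared $i$-th coordinates of an orthonormal basis of $\mathcal D_j$. Put
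$$\rho_i=\sum_{j:\,i\in I_j}\mu(I_j)\,k_j(i),\qquad a_i=\frac{\mu_i\rho_i}{16\tau(T+1)} .$$
Since $\sum_i\mu_ik_j(i)\le8\tau$ and $\sum_j\mu(I_j)\le T+1$, we have $\sum_ia_i\le1/2$. The map $\mu_i\mapsto a_i+(1-\sum_la_l)/m$ is continuous and preserves the set of allowed $\mu$. By Brouwer's theorem it has a fixed point. There $a_i\le\mu_i$, so $\rho_i\le16\tau(T+1)$.

For $\|u\|_\infty\le1$, two applications of the Cauchy–Schwarz inequality give
$$|(\Pi u)_i|\le\sum_{j:\,i\in I_j}\sqrt{\mu(I_j)\,k_j(i)}\le\sqrt{(T+1)\rho_i}\le4(T+1)\sqrt\tau .$$
Self-adjointness gives the same bound on $L_1(\mu)$, and the norm on $L_2(\mu)$ is at most one. The Riesz–Thorin theorem yields the bound for $p$. The last assertion follows because $I-\Pi$ is constant on $z^0+\mathcal L$. □

The exponent of $\tau$ in Theorem 3 is optimal. A single node realizes any $\tau$-dimensional subspace, and for some of these every projection has $\ell_p$ norm of order at least $\tau^{|1/2-1/p|}$ [17].

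## 6. Conclusions

For equality-constrained multistage programs with power costs of bounded exponent, the number of tree-sparse factorizations per digit is at most of order $\sqrt\tau$, up to logarithmic factors. The small interfaces that make each factorization cheap thus also limit how many are needed.

The power of the logarithm is large and has not been optimized, and we have not analyzed rounding errors. Hard inequality constraints at high accuracy are not covered: the cost in Corollary 2 grows like $1/\gamma$, and our certificates rely on the symmetry of the local models. It also remains open whether the exponent $1/2-1/p$ in Theorem 1 can be lowered to $(p-2)/(3p-2)$, the value known for a single node [11].
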